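# Termination of sign-based early stopping and its application to exact leave-one-out CV in logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okumura, Suzuki and Takeuchi proposed to retrain a linear classifier only until a lower and an upper bound on the score of interest have the same sign. We ask whether, and how soon, this rule stops for $L_2$-regularized logistic regression. The optimality condition mixes the coefficients with their exponentials, so algebraic separation bounds do not apply. We first show that the ties on which the rule runs forever are detected by a polynomial-time test. The test is exact for all but finitely many regularization parameters $\lambda$, and for every rational $\lambda$ under Schanuel's conjecture. We then prove an unconditional separation bound. For integer data in dimension $d$ whose size and magnitude are at most $Q$, an accuracy of $2^{O(d^2)}Q^{O(d)}$ digits determines every other label, except on a very small set of $\lambda$. Adding one instance can make $Q^{\Omega(d)}$ digits necessary. As an application, computing a label that is constant on a given interval of $\lambda$ is equivalent, under randomized reductions, to deciding the sign of an arithmetic circuit.

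**Keywords:** Sensitivity analysis, logistic regression, stopping criteria, separation bounds, leave-one-out cross-validation

## 1 Introduction

When a training set is slightly modified, we often need only a few signs from the new classifier, such as the label of a test instance or the outcome of one step of leave-one-out cross-validation (LOOCV). Okumura, Suzuki and Takeuchi [20] exploited this by enclosing any linear score of the new classifier in an interval computed from an approximate solution. They run the optimizer until the interval excludes zero. The reported sign is then that of the exact solution. Later studies tightened such intervals and extended them to other modifications [12, 25].

To our knowledge, nobody has asked whether this procedure terminates. It cannot stop when the score is zero, and otherwise it needs a number of digits that depends on how small the score is. We must therefore know which scores vanish and how close to zero the others can be.

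For the squared hinge loss, one of the two losses in [20], both questions are easy. The solution satisfies a rational linear system, so by Cramer's rule polynomially many digits suffice. Logistic regression without a penalty is also algebraic, after the substitution $E_j=e^{\beta_j}$. With the $L_2$ penalty, however, $\beta_j$ and $e^{\beta_j}$ occur together. The known general zero tests for such systems rely on Schanuel's conjecture and give no useful bound on the running time [18, 21].

We obtain three results for this transcendental case.

1. **Ties.** There is a subspace $V$, computable in polynomial time and independent of $\lambda$, such that a score $\eta^\top\beta^*$ vanishes exactly when $\eta\perp V$. For each $\eta$ this holds with finitely many exceptional $\lambda$. Under Schanuel's conjecture none of them is rational.
2. **Separation.** For most $\lambda$, every other score is at least $\exp(-2^{O(d^2)}Q^{O(d)})$ in absolute value. No conjecture is used. Scores as small as $\exp(-Q^{\Omega(d)})$ occur, so the number of digits is $Q^{\Theta(d)}$ when $Q\ge 2^d$.
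3. **Complexity.** Exact labels and LOOCV errors can be computed in randomized polynomial time with an oracle for the problem PosSLP [1], after an exponentially small perturbation of $\lambda$. Conversely, it is PosSLP-hard to distinguish an LOOCV error below 1% from one above 99%.

Several earlier ideas are used. The construction of $V$ is a linear-algebraic form of color refinement, which has been used to compress linear programs [10] and empirical risk minimization, including logistic regression [26]. Those works give sufficient conditions for relations among the coefficients. Our contribution is the converse, that the refinement finds all rational linear relations. The separation bound combines Khovanskii's theorem [15] with the classical length–area method [13]. Roytwarf and Yomdin [22] studied the passage from solution counts to growth estimates, and we count the components of a sublevel set as Friedland and Yomdin do [9]. Composing functions with multiple zeros is a known source of tiny constants [14]. PosSLP-hardness is known for algebraic problems such as semidefinite feasibility [23], and the simulation of arithmetic by Taylor expansion at a tiny scale appears in [19].

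Section 2 fixes the setting. Section 3 states the results on ties and separation and applies them to the three tasks of [20]. Section 4 gives the worst-case training sets, Section 5 treats complexity, and Section 6 concludes. Proofs are collected in Appendix A.

## 2 Preliminaries and basic idea

### 2.1 Problem setup

Let $\{(x_i,y_i)\}_{i\in[n]}$ be the training set after the modification, with $y_i\in\{-1,+1\}$. We identify an instance with $z_i:=y_ix_i$. For $\lambda>0$, the classifier and its linear score are

$$
\beta^*(\lambda):=\arg\min_{\beta\in\mathbb R^d}\ \frac1n\sum_{i}\log\bigl(1+e^{-z_i^\top\beta}\bigr)+\frac\lambda2\|\beta\|^2,
\qquad S(\lambda):=\eta^\top\beta^*(\lambda). \tag{1}
$$

We assume that $x_i$ and $\eta$ are integer vectors. This covers rational data, since multiplying the inputs by $D$ and $\lambda$ by $D^2$ only divides $\beta^*$ by $D$. Let $Q\ge16$ be an integer upper bound on $n$, $d$, $\|\eta\|_1$ and all $\|x_i\|_1$. We put

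$$
p:=4^{d^2}Q^{20d},\qquad M:=p^4 .
$$

### 2.2 The stopping rule

Let $g$ be the gradient of the objective in (1) at an approximate solution $\hat\beta$. It is shown in [20] that $\beta^*$ lies in the ball with center $\hat\beta-g/(2\lambda)$ and radius $\|g\|/(2\lambda)$. Hence $\hat L\le S(\lambda)\le\hat U$, where

$$
\hat L:=\eta^\top\hat\beta-\frac{\eta^\top g+\|\eta\|\|g\|}{2\lambda},\qquad
\hat U:=\eta^\top\hat\beta-\frac{\eta^\top g-\|\eta\|\|g\|}{2\lambda}.
$$

We say that the rule *stops* at $\hat\beta$ if $\hat L>0$ or $\hat U<0$. It never stops at a *tie* $S(\lambda)=0$. Otherwise it stops as soon as

$$
\|\eta\|\,\|g\|<\lambda\,|S(\lambda)|. \tag{2}
$$

The three tasks of [20] correspond to $\eta=e_j$ for a coefficient, $\eta=x$ for a test instance, and $\eta=z_h$ for a left-out instance.

### 2.3 Basic idea

Define

$$
w:=\frac{\beta^*}{2},\qquad t:=\frac1{4n\lambda},\qquad b:=\sum_i z_i,\qquad \Gamma(w):=\sum_i\tanh(z_i^\top w)\,z_i .
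$$

The gradient at $\beta$ is $\lambda\beta+(\Gamma(\beta/2)-b)/(2n)$, so the optimality condition is

$$
w=t\,\bigl(b-\Gamma(w)\bigr). \tag{3}
$$

For every $t\ge0$ it has a unique real solution $w(t)$. This solution is analytic in $t$ because $I+t\Gamma'(w)\succeq I$. We write $s(t):=\eta^\top w(t)$, so that $S=2s$.

Equation (3) expresses $w$ rationally in terms of its own exponentials. This uses up all the algebraic relations that a Schanuel-type statement permits, so any further relation, such as a tie, must come from an identity. For the separation bound we start at $t=0$, where all derivatives of $s$ are integers, and carry a lower bound along the regularization path.

## 3 Termination analysis

Let $V$ be the smallest subspace of $\mathbb R^d$ such that $b\in V$ and $\Gamma(V)\subseteq V$. Although $\Gamma$ is transcendental, $V$ can be found by rational linear algebra.

**Algorithm 1 (tie test).**

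1. Set $U\leftarrow\operatorname{span}\{b\}$.
2. Let $P$ be the orthogonal projection onto $U$. For each nonzero $a\in\{Pz_1,\dots,Pz_n\}$, form
$$u_a:=\sum_{i:\,Pz_i=a}z_i-\sum_{i:\,Pz_i=-a}z_i .$$
3. If some $u_a\notin U$, replace $U$ by the span of $U$ and all the $u_a$, and go to step 2.
4. Return $U$, and report a tie if $\eta\perp U$.

*Schanuel's conjecture* states that, if $\theta_1,\dots,\theta_m\in\mathbb C$ are linearly independent over $\mathbb Q$, then $\mathbb Q(\theta_1,\dots,\theta_m,e^{\theta_1},\dots,e^{\theta_m})$ has transcendence degree at least $m$. The case $m=1$ is the Hermite–Lindemann theorem. We assume the conjecture only where this is stated.

**Theorem 1.** *Algorithm 1 returns $V$ in time polynomial in the bit length of the data. Moreover:*

*(a) If $\eta\perp V$, then $S(\lambda)=0$ for every $\lambda>0$.*

*(b) If $\eta\not\perp V$, then $S$ has at most $p$ zeros in $(0,\infty)$.*

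*(c) None of the zeros in (b) is algebraic if $\dim V\le2$, or if Schanuel's conjecture holds.*

The next theorem is a quantitative form of (b).

**Theorem 2.** *Let $\eta\not\perp V$ and $0<\delta\le1/2$. Then*

$$
|S(\lambda)|\ \ge\ \delta^{M}
$$

*for all $\lambda\in[1/Q,Q]$ outside a union of at most $M$ intervals of length $\delta$.*

The exceptional set has measure at most $M\delta$. We can make it as small as $M2^{-M}$ and still need only $M^2=2^{O(d^2)}Q^{O(d)}$ digits. The data are arbitrary, and only the scalar $\lambda$ has to avoid a small set.

### 3.1 Vanishing coefficients

**Corollary 3.** *For all but at most $dp$ values of $\lambda$, the zero coefficients of $\beta^*(\lambda)$ are exactly those with $e_j\perp V$.*

For example, the instances $(1,1),(1,2),(1,-3)$ give $V=\operatorname{span}\{e_1\}$, so $\beta_2^*=0$ for every $\lambda$. For the instances $(1,1),(2,-2),(3,1)$, the second coefficient of ridge least squares is always zero. Here, however, $V=\mathbb R^2$, so the logistic coefficient is nonzero for every rational $\lambda>0$.

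### 3.2 Class labels

**Corollary 4.** *Let $\eta=x$ be a test instance with $x\not\perp V$, and let $\lambda\in[1/Q,Q]$ avoid the intervals of Theorem 2. Run gradient descent with step size $Q^{-2}$ from a point of norm at most $Q^2$. Then the rule stops within $O(Q^3M\log(1/\delta))$ iterations.*

In every fixed dimension this number is polynomial in $Q$ and $\log(1/\delta)$.

### 3.3 Leave-one-out cross-validation

As in [20], a left-out instance counts as an error when its label differs from the sign of its score. In particular, a tie is an error.

**Corollary 5.** *For each left-out instance, run Algorithm 1. If it reports no tie, run any convergent optimizer until the rule stops. Whenever this procedure terminates, it gives the exact LOOCV error. It terminates for all but at most $np$ values of $\lambda$. It terminates for every rational $\lambda>0$ if $d\le2$ or if Schanuel's conjecture holds.*

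## 4 Worst-case training sets

We call a training set *elementary* if it consists of pairs $z,-z$ and one added instance. Before the addition its classifier is exactly zero, so this is the simplest kind of incremental update.

**Theorem 6.** *Let $d\ge2$ and $k\ge6$ be integers, and put $Q:=11dk^8$. There is an elementary training set obeying the bound $Q$ such that $\eta=e_d$ satisfies $\eta\not\perp V$ and*

$$
|S(\lambda)|\le 2^{-k^{d-1}}\qquad\text{for every }\lambda>0 .
$$

*For $\lambda\le Q$, the rule can stop at $\hat\beta$ only if*

$$
\min\{1,\|\hat\beta-\beta^*\|_\infty\}\le Q^4\,2^{-k^{d-1}} .
$$

*In particular, gradient descent with step size $Q^{-2}$, started from the old classifier, needs at least $k^{d-1}-8\log_2Q$ iterations.*

For $k\ge d$ we have $k^{d-1}\ge Q^{(d-1)/11}$. Thus the degree $O(d)$ of the polynomial in Corollary 4 is optimal.

For $k=6$ there are $O(d)$ instances of bounded norm. At $\lambda=1$ the condition number is then bounded by an absolute constant, and yet the rule needs exponentially many digits. Perturbing $\lambda$ does not help.

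## 5 Complexity of exact class labels

Theorem 6 concerns one stopping rule. We now consider arbitrary algorithms.

An instance of PosSLP is a program $a_0=1,a_1,\dots,a_m$ in which each $a_j$ with $j\ge1$ is the sum, difference or product of two earlier terms. The question is whether $a_m>0$. The problem lies in the counting hierarchy, and comparing sums of square roots reduces to it [1]. No polynomial-time algorithm is known, and [6] gives conditional evidence that none exists.

**Theorem 7.**

*(a) There is a randomized algorithm with a PosSLP oracle that has the following property. It receives a list of pairs, each consisting of a rational training set and a rational vector $\eta$, and rationals $0<\lambda_1<\lambda_2$, all in binary. It returns a rational $\lambda\in[\lambda_1,\lambda_2]$ and the sign in $\{-1,0,1\}$ of every listed score at $\lambda$. It is always correct and runs in expected polynomial time.*

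*(b) From an instance of PosSLP one can construct in polynomial time an elementary training set of integer vectors with $\|z_i\|_1\le4$ such that, for every $\lambda>0$, the coefficient $\beta_d^*(\lambda)$ is positive if $a_m>0$ and negative otherwise.*

Consider the problem of computing a label that is promised to be constant on a given interval $[\lambda_1,\lambda_2]$. By Theorem 7, it has a bounded-error randomized polynomial-time algorithm if and only if PosSLP has one.

**Corollary 8.** *The exact LOOCV error at some $\lambda$ in a given interval can be computed in expected polynomial time with a PosSLP oracle. For each fixed $0<\gamma<1/2$, it is PosSLP-hard to distinguish training sets whose LOOCV error is at most $\gamma$ for every $\lambda$ from those whose error is at least $1-\gamma$ for every $\lambda$.*

## 6 Conclusions and future works

A polynomial-time tie test makes the stopping rule of [20] terminate for all but finitely many regularization parameters. For most parameters, the required number of digits is polynomial in fixed dimension. In general it can be exponential in the dimension, even for well-conditioned problems. These are worst-case statements and are consistent with the good performance reported in [20].

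Two questions remain open. For a prescribed rational $\lambda$ we have no quantitative bound, and termination is conditional when $\dim V\ge3$. We also do not know whether the factor $2^{O(d^2)}$, which comes from Khovanskii's theorem, can be removed.

## Appendix A. Proofs

We use the following published results.

**Proposition 9** (Ax [2]). *If $\theta_1,\dots,\theta_m\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then the field generated by the $\theta_j$ and $e^{\theta_j}$ over $\mathbb C(t)$ has transcendence degree at least $m$ over $\mathbb C(t)$.*

**Proposition 10** (Khovanskii [15, §1.4]; see also [9, Theorem 3.3]). *Consider $N$ equations in $x\in\mathbb R^N$. Suppose that each is a polynomial of degree at most $D$ in $x$ and in $\exp(a_j^\top x)$, $\sin(b_j^\top x)$, $\cos(b_j^\top x)$ for $j\in[d]$. The number of nondegenerate solutions with $|b_j^\top x|<\pi/2$ for all $j$ is at most $D^N(ND+d+1)^{2d}\,2^{2d^2}$.*

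**Proposition 11.**

*(i) (Allender et al. [1]) A language decided in polynomial time by a real machine with constants $0,1$, unit-cost operations $+,-,\times,\div$ and comparisons is in $\mathrm P^{\mathrm{PosSLP}}$.*

*(ii) (Brent [5]; Borwein and Borwein [4]) Such a machine can compute $e^x$ for $|x|\le1$ to within $2^{-N}$ in $(\log N)^{O(1)}$ operations.*

### A.1 Three lemmas on the regularization path

Put $R:=Q^{-9}$ and $F_t(w):=w-t(b-\Gamma(w))$.

**Lemma 12.** *For each $a\in[0,Q]$, the solution $w(t)$ extends holomorphically to the disc $|t-a|<R$. On this disc $\|w(t)-w(a)\|\le Q^{-6}$, and $F_t'(w(t))$ is invertible.*

*Proof.* On the strip $|\operatorname{Im}\zeta|\le\pi/4$ we have $|\tanh|\le1$, and hence $|\tanh'|\le2$ and $|\tanh''|\le4$. Let $w=w(a)+u$ with $u\in\mathbb C^d$ and $\|u\|\le Q^{-6}$. All $z_i^\top w$ lie in the strip, so

$$
\|b-\Gamma(w)\|\le2Q^2,\qquad\|\Gamma'(w)\|\le2Q^3,\qquad\|\Gamma'(w)-\Gamma'(w(a))\|\le4Q^{-2}.
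$$

Let $J:=F_a'(w(a))\succeq I$ and $\Psi(u):=u-J^{-1}F_t(w(a)+u)$. Then

$$
\|\Psi'(u)\|\le 2Q^3R+4aQ^{-2}\le\tfrac12,\qquad\|\Psi(0)\|\le2Q^2R\le\tfrac12Q^{-6}.
$$

Thus $\Psi$ is a contraction of the ball $\|u\|\le Q^{-6}$. Its fixed point is a uniform limit of holomorphic functions of $t$. It is real for real $t$, so it gives the solution of (3) when $t\ge0$. Finally, $F_t'=J(I-\Psi')$ is invertible. ∎

**Lemma 13.** *Suppose that $s\not\equiv0$. On $(0,\infty)$, and on each disc of Lemma 12, $s$ takes every non-critical value at most $p$ times.*

*Proof.* Let $s(t)=c$ and $s'(t)\ne0$. Since $F_t'$ is invertible, $(t,w(t))$ is a nondegenerate solution of the holomorphic system

$$
F_t(w)=0,\qquad\eta^\top w=c .
$$

Put $E_j:=e^{2w_j}$, and let $z^\pm$ be the positive and negative parts of $z$. In multi-index notation,

$$
\tanh(z^\top w)=\frac{E^{z^+}-E^{z^-}}{E^{z^+}+E^{z^-}} .
$$

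Multiply the first $d$ equations by the product of the $n$ denominators, which is nonzero at the solutions considered. Then take real and imaginary parts. Both operations preserve nondegeneracy.

We obtain $2d+2$ real equations of degree at most $2Q^2+1$ in the unknowns and in $e^{2\operatorname{Re}w_j}$, $\sin(2\operatorname{Im}w_j)$ and $\cos(2\operatorname{Im}w_j)$. Our solutions satisfy $|2\operatorname{Im}w_j|<\pi/2$. By Proposition 10 there are at most $(Q^3)^{4d}(Q^4)^{2d}4^{d^2}=p$ of them. ∎

Since $s(0)=0$, a function $s\not\equiv0$ is nonconstant and has only countably many critical values. The next lemma is a form of the length–area principle [13].

**Lemma 14.** *Let $f$ be holomorphic on $|t-a|<\rho$ and take almost every value at most $p$ times. Then there is a real $r\in(\rho/2,\rho)$ with $|f(a+r)|\ge e^{-100p}|f(a)|$.*

*Proof.* Suppose not. Then $f(a)\neq0$, and we may normalize $|f(a)|=1$. Put $\Lambda:=100p$ and $G:=\{t:e^{-\Lambda}<|f(t)|<1\}$.

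For $r\in(\rho/2,\rho)$, the circle $C_r=\{|t-a|=r\}$ contains a point with $|f|<e^{-\Lambda}$. By the maximum principle it also contains a point with $|f|\ge1$. The variation of $\log|f|$ on $C_r\cap G$ is therefore at least $\Lambda$. By the Cauchy–Schwarz inequality,

$$
\Lambda^2\le2\pi\rho\int_{C_r\cap G}|f'/f|^2\,|dt| .
$$

We integrate over $r$ and change variables to $c=f(t)$:

$$
\frac{\rho\Lambda^2}{2}\le2\pi\rho\iint_G|f'/f|^2\le2\pi\rho\,p\iint_{e^{-\Lambda}<|c|<1}|c|^{-2}=4\pi^2\rho\,p\,\Lambda .
$$

Hence $\Lambda\le8\pi^2p<100p$, a contradiction. ∎

### A.2 Proof of Theorem 1

*The algorithm.* For $w\in U$ we have $\Gamma(w)=\sum_a\tanh(a^\top w)\,u_a$, where the sum takes one representative of each pair $\pm a$.

The functions $\tanh(a^\top w)$ in this sum are linearly independent on $U$. To see this, restrict them to a line $w=\zeta u$ on which the numbers $|a^\top u|$ are distinct and nonzero. In a nontrivial combination, the term with the largest $|a^\top u|$ has a pole at $\zeta=\mathrm i\pi/(2|a^\top u|)$, and no other term does.

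It follows that $\Gamma(U)$ and the vectors $u_a$ have the same span. So $U\subseteq V$ throughout, and $U=V$ at termination. The dimension increases at most $d$ times. Since $U$ is always spanned by signed sums of the $z_i$, all numbers have polynomial length.

*Part (a).* At the minimizer of (1) over $V$, the gradient is orthogonal to $V$. By the definition of $V$ it also belongs to $V$, so it is zero. Thus $\beta^*(\lambda)\in V$.

*Parts (b) and (c).* We treat two situations together. In the first, $w$ is the Taylor series of $w(t)$ at $0$. In the second, $w=w(t)$ for an algebraic $t>0$.

Choose a $\mathbb Z$-basis $\theta_1,\dots,\theta_m$ of the additive group generated by the coordinates of $w$. Then $w=A\theta$ for an integer matrix $A$ of rank $m$. Let $W\subseteq\mathbb R^d$ be its column space. Since the $\theta_j$ are linearly independent over $\mathbb Q$,

$$
\nu^\top w=0\iff\nu\perp W\qquad(\nu\in\mathbb Q^d). \tag{4}
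$$

The coordinates of $\Gamma(A\theta)$ are rational functions over $\mathbb Q$ of $e^{\theta_1},\dots,e^{\theta_m}$. By (3), every $\theta_j$ lies in $\mathbb Q(t,e^{\theta_1},\dots,e^{\theta_m})$. Therefore the $e^{\theta_j}$ are algebraically independent over $\mathbb Q$. This follows from Proposition 9 in the first situation and from Schanuel's conjecture in the second.

Let $\nu\perp W$ be rational. By (3) and (4), $\nu^\top(b-\Gamma(A\theta))=0$. This is a rational relation among algebraically independent elements, so it is an identity:

$$
\nu^\top(b-\Gamma(u))=0\qquad\text{for all }u\in W .
$$

Such vectors $\nu$ span $W^\perp$. Taking $u=0$ gives $b\in W$, and then $\Gamma(W)\subseteq W$. Hence $V\subseteq W$. By (4), $\eta^\top w=0$ implies $\eta\perp V$.

Now let $\eta\not\perp V$. The first situation shows that $s\not\equiv0$. If $s$ has $r$ distinct zeros in $(0,\infty)$, then $|s|=c$ has at least $2r$ solutions for all small $c>0$. Lemma 13 gives $r\le p$, which proves (b).

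The second situation proves (c) under the conjecture. Finally, suppose that $\dim V\le2$ and $\eta^\top w=0$. Since $w\in V$ and $V$ is rational, (4) gives $W\subseteq V\cap\eta^\perp$. Thus $m\le1$, and the Hermite–Lindemann theorem replaces the conjecture. ∎

Corollaries 3 and 5 follow by applying Theorem 1 and (2) to each coefficient and each left-out instance.

### A.3 Proofs of Theorem 2 and Corollary 4

By Theorem 1, $s\not\equiv0$.

*A starting point.* All derivatives of $\tanh$ at $0$ are integers, because $\tanh'=1-\tanh^2$. Equation (3) gives

$$
w^{(j)}(0)=j\,\frac{d^{j-1}}{dt^{j-1}}\bigl(b-\Gamma(w(t))\bigr)\Big|_{t=0}.
$$

By induction and the chain rule, all $w^{(j)}(0)$ are integer vectors.

Let $k\ge1$ be the order of the zero of $s$ at $0$. The leading Taylor coefficient has absolute value at least $1/k!$. Every small non-critical value is taken $k$ times near $0$, so $k\le p$ by Lemma 13.

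By Lemma 12, $|s|\le1$ on $|t|<R$, so the $j$th Taylor coefficient is at most $R^{-j}$ in absolute value. At $t_0:=R^{k+1}/(4\,k!)$ we obtain

$$
|s(t_0)|\ge\frac{t_0^k}{k!}-2\Bigl(\frac{t_0}{R}\Bigr)^{k+1}=\frac{t_0^k}{2\,k!}\ge e^{-p^3}.
$$

The last step uses $9k(k+1)\log Q+(k+1)\log(4\,k!)\le4p^2\log p\le p^3$.

*Moving along the path.* Take a closed subinterval of $[1/Q,Q]$ of length $\delta$. Under $t=1/(4n\lambda)$ it becomes an interval $[t',t'']\subset(t_0,Q]$ of length at least $\delta Q^{-4}$.

Given $t_j<t''$, apply Lemma 14 at $t_j$ with radius $\rho_j:=\min\{R,t''-t_j\}$. Its hypotheses hold by Lemmas 12 and 13. We get

$$
t_{j+1}\in(t_j+\rho_j/2,\ t_j+\rho_j),\qquad|s(t_{j+1})|\ge e^{-100p}|s(t_j)| .
$$

At most $2Q/R=2Q^{10}$ steps have $\rho_j=R$. Every later step at least halves $t''-t_j$. So we reach $[t',t'']$ within $2Q^{10}+\lceil\log_2(Q^4/\delta)\rceil$ steps, at a point where

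$$
|s|\ge e^{-2p^3}\delta^{150p}>2\delta^M. \tag{5}
$$

*Counting intervals.* Choose $c\in(\delta^M,2\delta^M)$ such that $\pm c$ are non-critical values of $s$. By Lemma 13, the equation $|s|=c$ has at most $2p$ positive solutions. Hence the set of $\lambda\in[1/Q,Q]$ at which $|s|<c$ has at most $2p+1\le M$ components. By (5), none is longer than $\delta$. Outside these components $|S|=2|s|\ge\delta^M$. This proves Theorem 2. ∎

For Corollary 4, note that $\|\beta^*\|\le Q/\lambda\le Q^2$ and that the Hessian of the objective has spectrum in $[1/Q,Q^2/2]$. After $j$ iterations we therefore have $\|g\|\le Q^4(1-Q^{-3})^j$. The claim follows from (2) and Theorem 2. ∎

### A.4 Proof of Theorem 6

*A function with a zero of high order.* We use the standard counting argument for the Prouhet–Tarry–Escott problem [24]. Put $Z:=k^4$. For $T\subseteq[Z]$, the vector of power sums $(\sum_{j\in T}j^i)_{i\in[k]}$ takes at most $Z^{3k^2}<2^Z$ values. So two distinct sets $T,T'$ have the same power sums. Let

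$$
A:=(T\setminus T')\cup\bigl(-(T'\setminus T)\bigr),\qquad h(\zeta):=\sum_{a\in A}\tanh(a\zeta).
$$

Then $\sum_{a\in A}a^i=0$ for all odd $i\le k$, so $h$ vanishes to order at least $k$ at $0$. The elements of $A$ have distinct absolute values, so $h\not\equiv0$ by the linear independence shown in §A.2. On the complex disc $|\zeta|\le1/(2Z)$ we have $|h|\le Z$, and the Schwarz lemma gives

$$
|h(\zeta)|\le Z\,(2Z|\zeta|)^k. \tag{6}
$$

*The training set.* Put $K:=4Z^2$. We take $K$ copies of the pair $\pm e_v$ for each $v\in[d]$, and the pair $\pm(e_v+ae_{v-1})$ for each $v\ge2$ and $a\in A$. The added instance is $e_1$. Then $b=e_1$ and $n\le d(2K+2Z)+1\le Q$.

Since $\sum_{a\in A}a=0$, coordinate $v$ of (3) can be written as

$$
\begin{aligned}
\frac{w_v}{t}+2K\tanh w_v
&+2\sum_{a\in A}\bigl[\tanh(w_v+aw_{v-1})-\tanh(aw_{v-1})\bigr]\\
&+2\sum_{a\in A}a\bigl[\tanh(w_{v+1}+aw_v)-\tanh w_{v+1}\bigr]
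=\begin{cases}1,&v=1,\\-2h(w_{v-1}),&v\ge2.\end{cases}
\end{aligned} \tag{7}
$$

The first sum is absent for $v=1$, and the second for $v=d$. Every term on the left has the sign of $w_v$.

Put $r_v:=2Z|w_v|$, and recall that $\operatorname{artanh}x\le2x$ on $[0,1/2]$. For $v=1$, (7) gives $0<w_1\le1/K$, so $r_1\le1/2$. For $v\ge2$, (6) and (7) give inductively $K\tanh|w_v|\le Zr_{v-1}^k$, so $r_v\le r_{v-1}^k$. Therefore

$$
|S|=2|w_d|\le r_d\le2^{-k^{d-1}}.
$$

The zero of $h$ at the origin is isolated, and $w(t)\to0$ as $t\to0$. For small $t>0$, (7) thus shows successively that $w_1,\dots,w_d$ are nonzero. By Theorem 1(a), $e_d\not\perp V$.

*Accuracy needed by the rule.* Let $\Delta:=\hat\beta-\beta^*\ne0$, and put

$$
q:=g-\lambda\Delta=\frac{\Gamma(\hat\beta/2)-\Gamma(\beta^*/2)}{2n}.
$$

For the ball of §2.2, the squared radius minus the squared distance from the center to $\beta^*$ equals $\Delta^\top q/\lambda$. Dividing by the diameter, we see that $\beta^*$ is at distance at least $\Delta^\top q/\|g\|$ from the boundary.

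Every instance contributes a nonnegative amount to $\Delta^\top q$. Keep only the copies of $\pm e_v$, where $|\Delta_v|=\|\Delta\|_\infty$. Since $|w_v|\le1/2$ and $\tanh'\ge0.4$ on $[-1,1]$,

$$
\Delta^\top q\ge\frac{0.2K}{n}\,\|\Delta\|_\infty\min\{1,\|\Delta\|_\infty\}.
$$

Also $\|g\|\le Q^3\|\Delta\|_\infty$. Hence $[\hat L,\hat U]$ contains every number within $Q^{-4}\min\{1,\|\Delta\|_\infty\}$ of $S$. This proves the condition for stopping.

A gradient step of size $Q^{-2}$ reduces $\|\Delta\|$ by a factor of at most two. The gradient at $0$ has norm $1/(2n)$, so $\|\beta^*\|\ge Q^{-3}$. After $j$ steps we have $\|\Delta\|_\infty\ge2^{-j}Q^{-4}$, which gives the iteration bound. ∎

### A.5 Proof of Theorem 7(a)

Clear denominators, and choose $Q$ for the whole list so that $[\lambda_1,\lambda_2]\subseteq[1/Q,Q]$. Let $d$ be the largest dimension and $r$ the length of the list. Then $\log M$ is polynomial in the input length. Algorithm 1 identifies the scores with $\eta\perp V$, and their sign is $0$.

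Let $G$ be the least power of two with $G\ge4rM$, and put $\delta:=(\lambda_2-\lambda_1)/G$. Draw $\lambda$ uniformly from $\{\lambda_1+j\delta:j\in[G]\}$. An interval of length $\delta$ contains at most two grid points. By Theorem 2, with probability at least $1/2$ all remaining scores have absolute value at least $\delta^M$.

We approximate these scores to within $\delta^M/3$. If all approximations exceed $\delta^M/2$ in absolute value, we output their signs, which are then correct. Otherwise we draw again. By Proposition 11(i), it remains to compute the approximations with polynomially many arithmetic operations.

The ellipsoid method [11], applied to the strongly convex objective, gives in polynomial time a rational point within $Q^{-5}/2$ of $w(t)$. From this point we apply Newton's method to $F_t$. In evaluating $F_t$ and $F_t'$, we replace each $\tanh(z_i^\top w)$ by an approximation in $[-1,1]$ with error at most $\xi$, and we use $\tanh'=1-\tanh^2$.

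The approximate Jacobian is still at least $I$. The errors in $F_t$ and $F_t'$ are at most $Q^3\xi$ and $2Q^4\xi$, and $F_t'$ is $Q^5$-Lipschitz on $\mathbb R^d$. The distances $\epsilon_i\le1$ from the iterates to $w(t)$ therefore satisfy

$$
\epsilon_{i+1}\le\tfrac12Q^5\epsilon_i^2+3Q^4\xi .
$$

With $\xi=2^{-2^j}/(6Q^9)$, induction gives $Q^5\epsilon_i\le2^{-2^i}$ for all $i\le j$. A polynomial value of $j$ reaches the required accuracy.

The arguments of $\tanh$ are at most $3Q^4$ in absolute value. Each evaluation thus reduces to Proposition 11(ii) and $O(\log Q)$ squarings, and takes polynomially many operations. The thresholds are computed by repeated squaring. ∎

### A.6 Proofs of Theorem 7(b) and Corollary 8

Replacing the output of the program by $2a_m-1$, we may assume that it is nonzero. We keep the notation $a_m$. Note that $|a_j|\le2^{2^j}$.

*A layered circuit.* Each node outside layer $0$ will be the sum of one or two *gates*. A gate is a product of three nodes of the previous layer, not necessarily distinct, multiplied by a sign $\tau$.

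Put $T:=2m$. Layers $0,\dots,T$ have one node each, of value $1$, and each of these nodes after the first is the cube of its predecessor. For $j\le m$, layer $T+j$ has nodes of values $a_0,\dots,a_j$. They are formed as $a\cdot1\cdot1$, as $a\cdot a'\cdot1$, or as $a\cdot1\cdot1\pm a'\cdot1\cdot1$. A final layer has a single node, the cube of $a_m$. We number the nodes so that the first is $1$ and the last is $d$.

*The training set.* For a gate of node $v$ with sign $\tau$ and inputs $u_1,u_2,u_3$, we take the eight instances

$$
\sigma_0e_v+\sigma_1e_{u_1}+\sigma_2e_{u_2}+\sigma_3e_{u_3},\qquad\sigma\in\{\pm1\}^4,\quad\sigma_0\sigma_1\sigma_2\sigma_3=\tau .
$$

They form four pairs $\pm z$. Call the four positions of a gate its *slots*, and let $n_v$ be the number of slots occupied by $v$. Put $K:=\max\{100,16\max_vn_v\}$, and add $(K-8n_v)/2$ copies of the pair $\pm e_v$ for each $v$. The added instance is $e_1$.

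Taking the inner product of (3) with $w$ gives

$$
w_1=\frac{\|w\|^2}{t}+\sum_i(z_i^\top w)\tanh(z_i^\top w)\ge\frac K2\|w\|_\infty\tanh\|w\|_\infty .
$$

Since $w\ne0$, we conclude that $w_1>0$ and $\|w\|_\infty\le3/K\le0.03$.

*The contribution of a slot.* Let $\zeta_0$ be the coordinate of $w$ in the given slot, and $\zeta_1,\zeta_2,\zeta_3$ those in the other slots of its gate. Let $Y:=\max_j|\zeta_j|$. The contribution to the corresponding coordinate of $\Gamma$ is

$$
\frac12\sum_{\sigma\in\{\pm1\}^4}(\sigma_0+\tau\sigma_1\sigma_2\sigma_3)\tanh(\sigma^\top\zeta)=8A\zeta_0-16\tau B\,\zeta_1\zeta_2\zeta_3 .
$$

Here we have written a first and a third central difference as integrals. Thus $A$ and $B$ are averages of $\tanh'$ and $-\tanh'''/2$, respectively, over points of $[-4Y,4Y]$. These functions equal $1-\tanh^2$ and $1-4\tanh^2+3\tanh^4$. Hence

$$
1-16Y^2\le A\le1,\qquad1-64Y^2\le B\le1 .
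$$

Put $c:=16/(K+1/t)$. For $v\ne1$, equation (3) becomes

$$
\alpha_vw_v=c\sum_{\text{slots of }v}\tau B\,\zeta_1\zeta_2\zeta_3, \tag{8}
$$

where $\alpha_v$ is a convex combination of $1$, $\tanh(w_v)/w_v$ and the numbers $A$ of the slots of $v$. In particular, $\alpha_v\ge0.98$.

*Feedback from later layers is small.* Let $Y_l$ be the largest $|w_v|$ in layer $l$, with $Y_l=0$ beyond the last layer. Since $cn_v\le1$, (8) gives $0.98\,Y_l\le2cY_{l-1}^3+Y_{l+1}Y_l^2$. Therefore

$$
Y_l\le3cY_{l-1}^3\le Y_{l-1}^3 .
$$

Let $v$ be in layer $l\ge1$. In (8), replace $\alpha_v$ by $1$, replace $B$ by $1$ in the gates of $v$, and drop the slots in which $v$ is an input. These changes cost at most $48$, $128$ and $1$ times $cY_{l-1}^5$, respectively. Thus

$$
\Bigl|w_v-c\sum_{\text{gates of }v}\tau\,w_{u_1}w_{u_2}w_{u_3}\Bigr|\le200\,c\,Y_{l-1}^5. \tag{9}
$$

*The signs are correct.* Since $200\cdot0.03^2<1$, (9) shows that the coordinates in layers $0,\dots,T$ are positive. The coordinate $\varepsilon_0$ in layer $T$ therefore satisfies $0<\varepsilon_0\le2^{-5\cdot9^m}$.

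Define $\varepsilon_j:=c\,\varepsilon_{j-1}^3$. Let $E_j$ be the largest absolute difference between $w_v/\varepsilon_j$ and the value of $v$ over layer $T+j$, so that $E_0=0$. Put $H:=2^{2^m+1}$. As long as $E_{j-1}\le1$, (9) gives

$$
E_j\le6H^2E_{j-1}+200\,\varepsilon_0^2H^5 .
$$

By induction, $E_j\le200\,\varepsilon_0^2H^5(6H^2)^j<1$ for all $j\le m$, because

$$
8+3m+(2m+5)(2^m+1)<10\cdot9^m .
$$

Since $a_m$ is a nonzero integer, its node $u$ satisfies $\operatorname{sgn}w_u=\operatorname{sgn}a_m$. At the last node, (8) reads $\alpha_dw_d=cBw_u^3$ with $B>0$. So $\operatorname{sgn}w_d=\operatorname{sgn}a_m$ for every $t>0$. This proves Theorem 7(b). ∎

The first claim of Corollary 8 is Theorem 7(a) applied to the $n$ leave-one-out problems.

For the second claim, let $n_0$ be the size of the training set above. Add $J+1$ copies of the instance $e_d/J$ and one instance $-e_d$. When one of the copies is left out, $b$ is again $e_1$. The only new term in $\Gamma$ is $\tanh(w_d/J)+\tanh w_d$ in coordinate $d$, and it can only increase $\alpha_d$. The bounds on $Y_l$, and (9) for $v\ne d$, remain valid. So again $\operatorname{sgn}w_d=\operatorname{sgn}a_m$.

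Thus all $J+1$ copies are classified correctly if $a_m>0$, and all are misclassified otherwise. Taking $J=\lceil(n_0+1)/\gamma\rceil$ completes the proof. ∎

## References

[1] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P. B. Miltersen. On the complexity of numerical analysis. *SIAM J. Comput.* 38, 2009.

[2] J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.

[4] J. M. Borwein and P. B. Borwein. On the complexity of familiar functions and numbers. *SIAM Review* 30, 1988.

[5] R. P. Brent. Fast multiple-precision evaluation of elementary functions. *J. ACM* 23, 1976.

[6] P. Bürgisser and G. Jindal. On the hardness of PosSLP. arXiv:2307.08008.

[9] O. Friedland and Y. Yomdin. An observation on Turán–Nazarov inequality. arXiv:1107.0039.

[10] M. Grohe, K. Kersting, M. Mladenov and E. Selman. Dimension reduction via colour refinement. *ESA*, 2014.

[11] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

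[12] H. Hanada, N. Hashimoto, K. Taji and I. Takeuchi. Generalized low-rank update: model parameter bounds for low-rank training data modifications. arXiv:2306.12670.

[13] W. K. Hayman. *Multivalent Functions*, 2nd ed. Cambridge University Press, 1994.

[14] J. van der Hoeven. Counterexamples to witness conjectures. *J. Symbolic Comput.* 41, 2006.

[15] A. G. Khovanskii. *Fewnomials*. American Mathematical Society, 1991.

[18] A. Macintyre and A. J. Wilkie. On the decidability of the real exponential field. In *Kreiseliana*, A K Peters, 1996.

[19] T. Miltzow and R. F. Schmiermann. On classifying continuous constraint satisfaction problems. *FOCS*, 2021.

[20] S. Okumura, Y. Suzuki and I. Takeuchi. Quick sensitivity analysis for incremental data modification and its application to leave-one-out CV in linear classification problems. *KDD*, 2015. arXiv:1504.02870.

[21] D. Richardson. How to recognize zero. *J. Symbolic Comput.* 24, 1997.

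[22] N. Roytwarf and Y. Yomdin. Bernstein classes. *Ann. Inst. Fourier* 47, 1997.

[23] S. P. Tarasov and M. N. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. *Discrete Appl. Math.* 156, 2008.

[24] E. M. Wright. On Tarry's problem (I). *Quart. J. Math.* 6, 1935.

[25] K. Zhou, S. Song, G. Huang, W. Cheng and Q. Zhou. Tighter bound estimation of sensitivity analysis for incremental and decremental data modification. arXiv:2003.03351.

[26] B. Zhu and Z. Chen. Exact instance compression for convex empirical risk minimization via color refinement. arXiv:2602.00437.
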